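# Submodular Maximization over Few Matroids via Exchange Properties for Blocks

Claude

*Autonomous unpublished manuscript*

We study the maximization of a non-negative monotone submodular function subject to $k$ matroid constraints, with the function and the matroids given by oracles. For every fixed $k\ge 3$ and $\delta>0$, we show that a deterministic polynomial-time local search has approximation guarantee $1/(1+k/\sqrt3+\delta)$. This improves the guarantee $1/(k+\delta)$ of Lee, Sviridenko and Vondrák for every $k\ge3$. For three matroids, the guarantee rises from about $1/3$ to $1/2.733$. The result is of interest for small $k$, since for large $k$ the recent $1/(k/2+o(k))$ bound of Singer and Thiery is stronger. For $k$-exchange systems with fixed $k\geq 4$, which include intersections of $k$ strongly base orderable matroids, the same algorithm achieves $1/(1+k/2+\delta)$.

The analysis for general matroids rests on two properties of base exchanges in which prescribed blocks of elements must move together. The first splits an exchange into pieces that satisfy the counting inequality of a connected graph. The second passes from small exchanges to arbitrarily large ones when the blocks are pairs.

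*Key words:* matroid; submodular function; local search; approximation algorithm

---

**Introduction.** Let $N$ be a ground set of $n$ elements, and let $f:2^N\to\mathbb R_+$ be monotone and submodular. Thus the marginal value $f(e\mid S)=f(S\cup\{e\})-f(S)$ is non-negative and does not increase as $S$ grows. Given matroids $\mathcal M_i=(N,\mathcal I_i)$, $i=1,\dots,k$, we consider the problem
$$\max\{f(S): S\in\textstyle\bigcap_{i=1}^k\mathcal I_i\}.$$
A set that is independent in all $k$ matroids is called *feasible*. We access $f$ through a value oracle and the matroids through independence oracles.

We write $\chi^Y$ for the incidence vector of $Y$, $\Delta$ for symmetric difference, and $x^+$ for $\max\{x,0\}$. For weights $w$, we put $w(T)=\sum_{e\in T}w(e)$ and $w^2(T)=\sum_{e\in T}w(e)^2$.

**Previous Results.** Fisher, Nemhauser and Wolsey [6] proved the guarantee $1/(k+1)$ for the greedy algorithm. Lee, Sviridenko and Vondrák [11] obtained $1/(k+\delta)$ for $k\geq2$ by local search, and $1/(k-1+\delta)$ for linear objectives.

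Recent progress has concerned large $k$. Following work of Singer and Thiery on linear objectives [13], Feldman and Ward [5] obtained $1/(0.819k+O(\sqrt k))$ for monotone submodular functions. Singer and Thiery [14] then obtained $1/(k/2+o(k))$, and they point to small $k$ as an open direction. For linear objectives, Hajiaghayi and Mittal [8] showed that the best denominator is $(1/4+o(1))k$. For monotone submodular functions and three matroids, we know of no previous guarantee better than that of [11].

More is known when conflicts between two solutions can be described by a graph. Berman [1] introduced local search on squared weights, which gives $1/((k+1)/2+\delta)$ for weighted $k$-set packing. Thiery and Ward [15] improved this using larger exchanges; see [8, §1.4] for later work on set packing. Ward [16] adapted Berman's method to monotone submodular functions over the $k$-exchange systems of [4], with guarantee $1/((k+3)/2+\delta)$. These systems do not include all intersections of $k$ matroids.

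**Our Results and Techniques.** Our main result, Theorem 3.1, is a guarantee of $1/(1+k/\sqrt3+\delta)$ for any fixed number $k\ge3$ of arbitrary matroids. For $3\le k\le6$, the denominator is also below $(k+3)/2$. Theorem 4.1 gives a better bound for $k$-exchange systems with $k\geq4$. The table lists the denominators, rounded up and with $\delta$ omitted.

| $k$ | 3 | 4 | 5 | 6 |
|---|---|---|---|---|
| $k$ matroids [11] | 3 | 4 | 5 | 6 |
| **$k$ matroids, Theorem 3.1** | **2.733** | **3.310** | **3.887** | **4.465** |
| $k$-exchange systems [16] | 3 | 3.5 | 4 | 4.5 |
| **$k$-exchange systems, Theorem 4.1** | **2.733** | **3** | **3.5** | **4** |

We do not improve the case $k=2$. The size of our local moves depends only on $k$ and $\delta$, but it is very large.

The algorithm uses Berman's squared potential, applied to incremental weights as in Ward [16]. What is new is the analysis of large moves in general matroids, where the union of two valid exchanges need not be valid.

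We give each element a cost and change the costs continuously. The rates are chosen so that the only indecomposable exchanges that become cheaper insert at most two elements. When such an exchange reaches cost zero, we contract it. The contraction times then bound the weight of an optimal solution. This process is used only in the proof.

Two earlier ideas are close to this one. Lee, Sviridenko and Vondrák [12] analyze unweighted matroid parity by repeatedly eliminating one-for-one swaps. Hajiaghayi and Mittal [8] approximate weighted matroid parity by moving a price so that only short exchanges are needed. Our Lemma 2.3 is a variant of their interpolation property, which they derive from [10]. Our proof of Lemma 2.1, which merges two parts at a time, is in the spirit of composition arguments for jump systems [2, 10].

We introduce incremental weights in §1 and prove the exchange properties in §2. The algorithm and the main theorem are in §3. We treat $k$-exchange systems in §4 and give tight examples in §5.

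## 1. Incremental Weights of a Submodular Function.

For an ordered set $S=(s_1,\dots,s_m)$, define
$$w_S(s_i)=f(s_i\mid\{s_1,\dots,s_{i-1}\}),\qquad \Psi(S)=w_S^2(S).$$
The weights are non-negative, and $w_S(S)=f(S)-f(\emptyset)\le f(S)$.

**Lemma 1.1** *Let $S$ be an ordered set and $C\subseteq N$. List $C\setminus S$ after $S$ in any order, and let $v(o)$ be the incremental weight of $o\in C\setminus S$ in this list. Then $v(C\setminus S)=f(S\cup C)-f(S)$. If $R\subseteq S$, $T\subseteq C\setminus S$, and $S'=(S\setminus R)\cup T$ has the order of the list, then*
$$\Psi(S')\ \ge\ \Psi(S)-w_S^2(R)+v^2(T).$$

*Proof.* The first sum telescopes. Each element of $S'$ is preceded in $S'$ by a subset of its predecessors in the full list. By submodularity, its weight in $S'$ is at least its weight in that list. All weights are non-negative, so the same holds for their squares. □

## 2. Exchange Properties for Blocks.

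Throughout this section, $\mathcal M$ is a single matroid, whose elements we call *points*. Given a base $P$, a set $Y$ of points is *admissible* if $P\Delta Y$ is a base. Exactly half of the points of an admissible set lie in $P$.

### 2.1 Splitting an exchange.

Let $\Pi$ be a partition of some set of points. Let $\mathcal F(\Pi)$ be the family of admissible sets that are unions of parts of $\Pi$. Two members are *adjacent* if their incidence vectors are adjacent vertices of the convex hull of $\{\chi^Y:Y\in\mathcal F(\Pi)\}$. We use the classical fact that adjacent vertices of a matroid base polytope differ by a single swap (see [7]).

**Lemma 2.1** *If $Y,Y'$ are adjacent in $\mathcal F(\Pi)$, then $Y\Delta Y'$ consists of at most $|Y\Delta Y'|/2+1$ parts of $\Pi$.*

*Proof.* If all parts are singletons, the polytope is a face of the base polytope, up to complementing coordinates. Then $|Y\Delta Y'|=2$ and the claim holds.

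For the induction, suppose that $\Pi$ arises from $\Pi'$ by merging two parts $u,v$, and that the claim holds for $\Pi'$. We consider only sets between $Y\cap Y'$ and $Y\cup Y'$. This selects a face of each polytope, so it does not affect adjacency.

If no such set in $\mathcal F(\Pi')$ contains exactly one of $u,v$, the two faces coincide and we are done. Otherwise, by symmetry, we may assume that $u\cup v\subseteq Y'\setminus Y$ and that some such set contains $u$ but not $v$.

Take a linear function that is maximized over $\mathcal F(\Pi)$ exactly at $Y$ and $Y'$. In our face of $\mathcal F(\Pi')$, the set $Y$ is the unique best set containing neither $u$ nor $v$, and $Y'$ is the unique best set containing both. After a small perturbation these statements remain true, and there is also a unique best set $U$ containing $u$ but not $v$.

On the face of sets avoiding $v$, add a multiple of the indicator of $u$ so that $Y$ and $U$ have equal value. They are then the only maximizers, so they are adjacent in $\mathcal F(\Pi')$. The same argument on the face of sets containing $u$, with the indicator of $v$, shows that $U$ and $Y'$ are adjacent.

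The sets $Y\Delta U$ and $U\Delta Y'$ partition $Y\Delta Y'$. By induction, $Y\Delta Y'$ has at most $|Y\Delta Y'|/2+2$ parts of $\Pi'$. Two of these are merged in $\Pi$. □

A polytope lies in the cone generated by its edges at any vertex. Applying this at the vertex $\emptyset$ gives the following.

**Lemma 2.2** *For $X\in\mathcal F(\Pi)$, the vector $\chi^X$ is a non-negative combination of vectors $\chi^Y$, where each $Y\in\mathcal F(\Pi)$ is a subset of $X$ with at most $|Y|/2+1$ parts.* □

### 2.2 Exchanges made of pairs.

Suppose that some disjoint pairs of points are given. The two points of a pair are called *mates*. Let $h(Y)$ be half the number of points of $Y$ that have no mate in $Y$. For admissible $Y$, this is an integer.

**Lemma 2.3** *Let $Y_0\subseteq Y_1$ be admissible and $0\le\zeta\le1$. Suppose that $j=(1-\zeta)h(Y_0)+\zeta h(Y_1)$ is an integer. Then there is a random admissible set $Y$ that always satisfies $Y_0\subseteq Y\subseteq Y_1$ and $h(Y)=j$, and has*
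$$\mathbb E\chi^Y=(1-\zeta)\chi^{Y_0}+\zeta\chi^{Y_1}.$$

*Proof.* Partition $Y_1\setminus Y_0$ into the pairs it contains and singletons. Consider the polytope of admissible sets obtained by adding parts to $Y_0$. The function $h$ is affine on these sets: adding a pair changes nothing, and each singleton contributes a fixed amount $\pm1/2$.

By Lemma 2.1, applied with the base $P\Delta Y_0$, adjacent vertices differ in at most two singletons. So $h$ is integral at the vertices and changes by at most one along each edge. It follows that every vertex of the slice $h=j$ is a vertex of the polytope. The required mean lies in this slice. □

The next property extends an inequality from small admissible sets to all of them.

**Lemma 2.4** *For every $\delta>0$ there is an integer $L_0$, depending only on $\delta$, with the following property. Let $g$ be real weights on a set $E$ of points. If $g(Y)\le h(Y)$ for all admissible $Y\subseteq E$ with $|Y|\le L_0$, then $g(Y)\le h(Y)+\delta|Y|$ for all admissible $Y\subseteq E$.*

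*Proof.* We may assume that $1/\delta$ is an integer. Put
$$M=4/\delta,\qquad I=100/\delta+1,\qquad K_i=1-i\delta/100,\qquad B_i=(1+20M^2)^i.$$
Choose an even integer $\Lambda\ge 8MB_I$ with $\delta\Lambda/2-1>100B_I/\delta$, and let $L_0=2\Lambda$.

If the lemma fails, take a smallest admissible $X\subseteq E$ with
$$g(X)>h(X)+\delta(|X|-\Lambda)^+. \tag{1}$$
Let $m=|X|$, so that $m>2\Lambda$. From now on, all sets are admissible subsets of $X$.

Apply Lemma 2.2 to the partition of $X$ into the pairs it contains and singletons. We get $\chi^X=\sum\lambda_Y\chi^Y$, where each $h(Y)\le1$ and $\sum\lambda_Yh(Y)=h(X)$. Since $(|Y|-\Lambda)^+\le(1-\Lambda/m)|Y|$, one of these sets $Y$ also satisfies (1). By minimality it equals $X$. Hence $h(X)\le1$.

Define $c(Y)=g(Y)-|Y|g(X)/m$, so that $c(X)=0$. For $Y\ne X$, minimality and (1) give
$$c(Y)\le h(Y)+\delta(|Y|-\Lambda)^+-\delta|Y|(1-\Lambda/m).$$
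If $X$ has two points without a mate in $X$, we now declare them to be mates. This lowers each $h(Y)$ by at most one and makes $h(X)=0$. Distinguishing the cases $|Y|\le\Lambda$ and $|Y|>\Lambda$, we obtain for every $Y$, including $X$,
$$c(Y)\le h(Y)+1-\delta\min\{|Y|/2,\ \Lambda(1-|Y|/m)\}. \tag{2}$$

We claim that for $i=0,\dots,I$,
$$c(Y)\le K_ih(Y)+B_i\quad\text{for all }Y. \tag{3}$$
The case $i=0$ follows from (2). Assume (3) for some $i<I$. Write $K=K_i\ge0$, $B=B_i$ and $D=20M^2B$, so that $\delta D=80MB$. Let
$$\psi(Y)=Kh(Y)+B-c(Y)\ \ge\ 0.$$

First consider a set $Y_1$ with $h(Y_1)=D$ and $|Y_1|\le3m/4$. Lemma 2.3 gives a random $Y\supseteq Y_1$ with $h(Y)=D/M$ and mean $\frac1M\chi^{Y_1}+(1-\frac1M)\chi^X$. The variable $1-|Y|/m$ lies in $[0,1]$ and has mean at least $1/(4M)$. So it is at least $1/(8M)$ with probability at least $1/(8M)$.

In that event the minimum in (2) is at least $D$, because $|Y|\ge|Y_1|\ge2D$ and $\Lambda\ge8MD$. Then
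$$c(Y)\le\delta D/4+1-\delta D\le-\delta D/2.$$
Consequently $\psi(Y_1)/M+B\ge\mathbb E\psi(Y)\ge\delta D/(16M)$, which gives
$$\psi(Y_1)\ge\delta D/20. \tag{4}$$

Next consider a set $Y_2$ with $H=h(Y_2)\ge2D$. Lemma 2.3 gives a random $Y$ with $h(Y)=D$ and mean $(D/H)\chi^{Y_2}$. As $\mathbb E|Y|\le m/2$, we have $|Y|\le3m/4$ with probability at least $1/3$. By (4),
$$KD+B-(D/H)c(Y_2)=\mathbb E\psi(Y)\ge\delta D/60.$$
Since $B\le\delta D/320$, this yields $c(Y_2)\le(K-\delta/100)H$.

Finally, a set $Y$ with $h(Y)<2D$ satisfies $c(Y)\le(K-\delta/100)h(Y)+B+D$ by the induction hypothesis. Since $B+D=B_{i+1}$, this proves (3).

To finish, apply Lemma 2.3 to $\emptyset$ and $X$ with no pairs at all. It gives a random set of size $\Lambda$ with mean $(\Lambda/m)\chi^X$. So some $Y$ has $|Y|=\Lambda$ and $c(Y)\ge0$. For this set, (2) gives $h(Y)\ge\delta\Lambda/2-1$, while (3) with $K_I=-\delta/100$ gives $h(Y)\le100B_I/\delta$. This contradicts the choice of $\Lambda$. □

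### 2.3 Block systems.

**Definition 2.1** *A* block system *consists of a matroid whose ground set is the disjoint union of two independent sets $P$ and $Q$, a partition of $P$ into* old blocks*, and a partition of $Q$ into* new blocks*. Each block has at most $k$ points, and new blocks may be empty. The system is* full *if $P$ is a base. A* move *is a set $Z$ of blocks such that removing its old blocks from $P$ and adding its new blocks gives an independent set.*

A move may remove more points than it needs to. We record the points that it uses as follows.

**Definition 2.2** *In a full system, an* exchange *is a move $Z$ together with an admissible set $X$ that is contained in the union of the blocks of $Z$ and contains its new blocks. The* degree *of a block of $Z$ is the number of its points in $X$. We put $e(Z)=|Z|-|X|/2$.*

Every move of a full system underlies an exchange, because the resulting independent set can be augmented from $P$ to a base. A *piece* of an exchange $(Z,X)$ is an exchange formed by a subset $Z'\subseteq Z$ and the points of $X$ in its blocks, such that:

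- $e(Z')\le1$, and
- $Z'$ is a single block or has no block of degree zero.

A block has the same degree in a piece as in the original exchange.

**Lemma 2.5** *For every exchange $(Z,X)$, the vector $\chi^Z$ is a non-negative combination of incidence vectors of its pieces.*

*Proof.* Each block of degree zero is a piece by itself. Apply Lemma 2.2 to the partition of $X$ induced by the other blocks. □

When blocks have real costs $c$, the cost of a move or exchange is $c(Z)$.

**Lemma 2.6** *For all $k\geq 2$, $\ell\ge0$ and $W,\eta>0$, there is an integer $L$ with the following property. Consider a full block system with block costs in $[-W,W]$, in which every move with at most $L$ blocks has non-negative cost. Then every exchange with $t$ new blocks, and with at most $\ell$ blocks of degree three or more, has cost at least $-\eta t$.*

*Proof.* Let $L_0$ be given by Lemma 2.4 for $\delta=\eta/(8kW)$. Take a positive integer
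$$L\ge\max\{L_0,\ 4(k+1)W(k\ell+1)/\eta\}.$$
The desired inequality is linear in $\chi^Z$. By Lemma 2.5, it suffices to prove it for an exchange $(Z,X)$ with $e(Z)\le1$, $|Z|>L$, and no block of degree zero. Such an exchange has $|X|\le2kt$ and $|Z|\le(k+1)t$.

Make the two points of $X$ in each block of degree two into mates. We have $e(Z)=\sum_{F\in Z}(1-\deg(F)/2)\le1$, so at most $2+\ell(k-2)$ blocks have degree one. Thus $h(X)\le k\ell+1$. Give each point of $F\cap X$ the weight $g=-c(F)/(2W\deg(F))$.

Let $Y\subseteq X$ be admissible with $|Y|\le L_0$. The old blocks meeting $Y$ and the new blocks of $Z$ contained in $Y$ form a move with at most $L$ blocks. Its cost is non-negative. This cost differs from $-2Wg(Y)$ by at most $W$ for each block $F$ with $\emptyset\ne F\cap Y\ne F\cap X$. Each such block contains a point of $Y$ with no mate in $Y$, so there are at most $2h(Y)$ of them. Hence $g(Y)\le h(Y)$.

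Lemma 2.4 now gives
$$-c(Z)=2Wg(X)\le2W(k\ell+1)+4kW\delta t\le\eta t.\qquad\square$$

## 3. Local-Search Algorithm.

The algorithm maintains an ordered feasible set $S$. It has two parameters, an integer $L$ and a tolerance $\varepsilon>0$.

> **Input:** Ground set $N$, a value oracle for $f$, and a feasibility oracle.
>
> 1. Discard every element that is infeasible by itself. If none remains, output $\emptyset$. Otherwise let $S$ be a singleton of maximum value.
> 2. Repeat the following operation while it is possible.
>
>    **$L$-move.** Choose $R\subseteq S$ and a sequence $T$ of distinct elements of $N\setminus S$, with $|R|+|T|\le L$. Let $S'$ be $S\setminus R$, in its present order, followed by $T$. If $S'$ is feasible and $\Psi(S')>(1+\varepsilon^2/n^2)\Psi(S)$, set $S\leftarrow S'$.
>
> **Output:** $S$.

*Figure 1: Local search on squared incremental weights*

We first analyze fixed weights. Consider a block system with old blocks $\mathcal A$ and new blocks $\mathcal B$. Non-negative weights $w$ on the blocks are *$L$-stable* if $w^2(Z\cap\mathcal B)\le w^2(Z\cap\mathcal A)$ for every move $Z$ with at most $L$ blocks. The central step is the case of weights in a bounded range.

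**Lemma 3.1** *For all $k\ge3$, $W\ge1$ and $0<\varepsilon<1$, there is an integer $L$ such that in every block system, all $L$-stable weights with $1\le w^2\le W$ satisfy*
$$(\sqrt3-\varepsilon)\,w(\mathcal B)\ \le\ (1+\varepsilon)\,k\,w(\mathcal A).$$

*Proof.* Give each old block $s$ the cost $w(s)^2$ and each new block $o$ the cost $-w(o)^2$. Extend $P$ to a base by points of $Q$, contract these points, and remove them from their blocks. The system is now full, and each of its moves was a move before.

We modify the system during $J$ rounds, each lasting $\gamma$ units of time. Put
$$\gamma=\varepsilon^2,\qquad J=\lfloor W/\gamma\rfloor+1,\qquad \eta=\varepsilon^2/(3J).$$
Set $L_{J+1}=1$. For $j=J,\dots,1$, set $\ell_j=(k+1)L_{j+1}$, and let $L_j$ be given by Lemma 2.6 for the parameters $k,\ell_j,k^2W,\eta$. We take $L=L_1$.

During a round, we create some old singleton blocks of cost zero, called *waiting* blocks. The original old blocks are called *live* until they are removed. We maintain the following property.

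> $(\mathrm A_j)$ Before round $j$, the system is full and has no waiting blocks, and every move with at most $L_j$ blocks has non-negative cost.

Stability gives $(\mathrm A_1)$. The *complexity* of an exchange is the number of its blocks that are waiting or have degree at least three. A non-empty exchange is *simple* if it has complexity zero and at most two new blocks.

*Starting a round.* We add $\eta$ to the cost of every new block. By Lemma 2.6, the following then holds.

> $(\mathrm B_j)$ Every exchange of complexity at most $\ell_j$ has non-negative cost.

The cost bound needed for Lemma 2.6 is checked below. During the round, we contract a simple exchange of cost zero whenever one exists, and otherwise let time advance. We show that both operations preserve $(\mathrm B_j)$.

*Advancing time.* The cost of each live block falls at rate $1$. The cost of a new block that currently has $d$ points rises at rate $d^2/3$. Waiting blocks keep cost zero.

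Consider a piece $Z$ with $z$ waiting blocks and with new blocks of sizes $d_1,\dots,d_t$. It has $e(Z)-z+\sum_i(d_i-1)$ live blocks. Its cost therefore changes at rate
$$-e(Z)+z+\sum_{i=1}^t\Big(1-d_i+\frac{d_i^2}{3}\Big). \tag{5}$$
Each summand equals $1/3$ if $d_i\in\{1,2\}$, and is at least $1$ otherwise. Since $e(Z)$ is an integer at most $1$, the rate can be negative only if
$$e(Z)=1,\qquad z=0,\qquad t\le2,\qquad d_i\in\{1,2\}\ \text{ for all } i.$$
In that case, either $Z$ is a single block of degree zero, or its old blocks have positive degrees and satisfy $\sum_s(\deg(s)-1)=t-1\le1$. Either way, $Z$ is simple.

Thus, among pieces of complexity at most $\ell_j$, only simple ones become cheaper. We stop the clock as soon as a simple exchange has cost zero. By Lemma 2.5, $(\mathrm B_j)$ is preserved.

*Contracting.* Let $(U,X)$ be a simple exchange of cost zero. Contract $X\cap Q$, delete $X\cap P$, and remove the blocks of $U$. Each remaining point of an old block of $U$ becomes a waiting block. The system stays full, because $P\Delta X$ was a base.

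Let $(Z,X')$ be an exchange of the resulting system. Remove the newly created waiting blocks from $Z$ and add $U$. With the point set $X\cup X'$, this is an exchange of the previous system, and it has the same cost. A block of $U$ can have degree three or more in it only if $Z$ contained a waiting block created from that block. So its complexity is at most that of $(Z,X')$, and $(\mathrm B_j)$ is preserved.

Every contraction removes an original block, so there are finitely many contractions.

*Ending a round.* Let $P_0$ be the set of waiting points. Delete $P_0$, and extend $P\setminus P_0$ to a base of the remaining matroid by a set $Y\subseteq Q$. Note that $|Y|\le|P_0|$. Contract $Y$ and remove its points from their blocks.

Take a move $Z$ of the resulting system with at most $L_{j+1}$ blocks. Together with all waiting blocks, $Z$ was a move before this operation. Its new blocks had at most $kL_{j+1}$ points. By matroid augmentation, at most $kL_{j+1}$ of the waiting blocks are needed. This gives a move of the same cost with at most $\ell_j$ blocks. Hence $(\mathrm B_j)$ implies $(\mathrm A_{j+1})$.

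*The final state.* A live block is a simple exchange by itself. Its cost therefore stays in $[0,W]$, and it is removed by time $W<J\gamma$. The cost of a new block stays between $-W$ and $J\eta+J\gamma k^2/3\le k^2W$. This justifies our uses of Lemma 2.6.

After the last round, $P$ is empty. Since the system is full, $Q$ is empty too. Each surviving new block is empty and hence a move. By $(\mathrm A_{J+1})$, its cost is non-negative.

*Comparing the weights.* For $s\in\mathcal A$, let $\sigma(s)$ be the time at which $s$ was removed. For each point $x$ of the original set $Q$, let $\tau(x)$ be the time at which it was contracted.

The points contracted before the first round have $\tau(x)=0$. Contracting a simple exchange uses equally many points of $P$ and $Q$. At the end of a round, $|Y|\le|P_0|$, and every point of $P_0$ has waited for time at most $\gamma$. So each $x$ with $\tau(x)>0$ can be assigned its own point of some $s\in\mathcal A$ with $\tau(x)\le\sigma(s)+\gamma$. It follows that
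$$\sum_x\sqrt{\tau(x)}\ \le\ k\sum_{s\in\mathcal A}\big(\sqrt{\sigma(s)}+\varepsilon\big). \tag{6}$$

Suppose that a new block $o$ was removed in a simple exchange $U$ at time $\sigma$. Let $-y(o)$ be its cost at that time. Any exchange on the move $U\setminus\{o\}$ has complexity zero, and its cost is $y(o)$. Thus $y(o)\ge0$. Since $U$ had cost zero,
$$\sum_{o\in U\cap\mathcal B}y(o)=\sum_{s\in U\cap\mathcal A}\big(w(s)^2-\sigma\big). \tag{7}$$
For a surviving new block, put $y(o)=0$.

Let $d_o(t)$ be the number of points of $o$ at time $t$. Let $r(o)=\sum_{x\in o}\sqrt{\tau(x)}$, the sum being over its original points. Then
$$\int d_o(t)^2\,dt=\sum_{x,x'\in o}\min\{\tau(x),\tau(x')\}\le r(o)^2.$$
The last cost of $o$ is at least $-y(o)$, and $3J\eta=\varepsilon^2$. Therefore
$$3w(o)^2\le r(o)^2+3y(o)+\varepsilon^2. \tag{8}$$
In particular, $\sqrt3\,w(o)\le r(o)+\varepsilon$ whenever $y(o)=0$.

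Fix an exchange $U$ contracted at time $\sigma$, and let $\phi(y)=\sqrt{\sigma+y}-\sqrt\sigma$. A new block $o\in U$ with $y(o)>0$ was non-empty at that time, by $(\mathrm B_j)$. Hence $r(o)\ge\sqrt\sigma$. As $\sqrt{r^2+3y}-r$ is non-increasing in $r$, (8) gives, for every new block of $U$,
$$\sqrt3\,w(o)\le r(o)+\phi(3y(o))+\varepsilon. \tag{9}$$
The function $\phi$ is concave with $\phi(0)=0$, and so it is subadditive. Apply Jensen's inequality to three terms, padding with zeros, and then use (7):
$$\sum_{o\in U\cap\mathcal B}\phi(3y(o))\le3\phi\Big(\sum_{o\in U\cap\mathcal B}y(o)\Big)\le3\sum_{s\in U\cap\mathcal A}\big(w(s)-\sqrt\sigma\big).$$
The last summands are non-negative, so we may replace the factor $3$ by $k$. Summing over all new blocks and using (6), we obtain
$$\sqrt3\,w(\mathcal B)\le k\,w(\mathcal A)+k\varepsilon|\mathcal A|+\varepsilon|\mathcal B|.$$
All weights are at least one, and the lemma follows. □

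We remove the restriction on the weights by a shifting argument of the kind used in [9].

**Lemma 3.2** *For all $k\ge3$ and $\delta>0$, there is an integer $L$ such that in every block system, all $L$-stable weights satisfy $w(\mathcal B)\le(k/\sqrt3+\delta)\,w(\mathcal A)$.*

*Proof.* Take an integer $q\ge3$ and a number $\rho$ with $\rho^2\ge k+1$. Put $\beta=\sqrt{1-k/\rho^2}$. Let $L'$ be given by Lemma 3.1 for $W=\rho^{2q}$ and a number $\varepsilon\in(0,1)$, and set $L=(k+1)L'$.

For a shift $j\in\{0,\dots,q-1\}$, let $\lambda$ range over the numbers $\rho^{j+qi}$, $i\in\mathbb Z$. Define
$$\mathcal A_\lambda=\{s\in\mathcal A:\lambda\le w(s)<\lambda\rho^q\},\qquad \mathcal B_\lambda=\{o\in\mathcal B:\lambda\rho\le w(o)<\lambda\rho^{q-1}\}.$$
Choose the shift so that $\sum_\lambda w(\mathcal B_\lambda)\ge(1-2/q)w(\mathcal B)$.

Fix $\lambda$. Call an old block *heavy* if its weight is at least $\lambda\rho^q$, and *light* if its weight is below $\lambda$. By augmentation, we can discard at most $k$ blocks of $\mathcal B_\lambda$ per heavy block so that the remaining family $\mathcal B'_\lambda$ is independent together with all heavy blocks. Summed over $\lambda$, the weight discarded on account of one old block $s$ is at most
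$$k\sum_{\lambda:\ \lambda\rho^q\le w(s)}\lambda\rho^{q-1}\le 2k\,w(s)/\rho.$$

Contract the heavy blocks and restrict to the points of $\mathcal A_\lambda\cup\mathcal B'_\lambda$. In this block system, consider a move with old blocks $R$ and new blocks $T$, where $|R|+|T|\le L'$. Adding at most $k|T|$ light blocks makes it a move of the original system. Stability gives
$$w^2(T)\le w^2(R)+k|T|\lambda^2\le w^2(R)+(k/\rho^2)\,w^2(T).$$
So the weights $w/\lambda$ on $\mathcal A_\lambda$ and $\beta w/\lambda$ on $\mathcal B'_\lambda$ are $L'$-stable. Their squares lie in $[1,W]$. Applying Lemma 3.1 and summing over $\lambda$, we get
$$\Big(1-\frac2q\Big)w(\mathcal B)\le\Big(\frac{(1+\varepsilon)k}{\beta(\sqrt3-\varepsilon)}+\frac{2k}{\rho}\Big)w(\mathcal A).$$
It remains to take $q$ and $\rho$ large and $\varepsilon$ small. □

We now return to the submodular function.

**Lemma 3.3** *For fixed $L$ and $\varepsilon$, the procedure of Figure 1 runs in polynomial time. For its output $S$ and any feasible $C$, there are weights $w\ge0$ on $S\Delta C$, equal to $w_S$ on $S\setminus C$, such that:*

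*(i) $w^2(T)\le w^2(R)$ whenever $R\subseteq S\setminus C$, $T\subseteq C\setminus S$, $|R|+|T|\le L$, and $(S\setminus R)\cup T$ is feasible;*

*(ii) $f(S\cup C)-f(S)\le w(C\setminus S)+\varepsilon f(S)$.*

*Proof.* No incremental weight exceeds the weight of the initial singleton. Hence $\Psi$ never exceeds $n$ times its initial value, and there are $O(\varepsilon^{-2}n^2\log n)$ improvements. Each search examines $n^{O(L)}$ moves.

Let $v$ be as in Lemma 1.1, and put $\xi=\varepsilon^2\Psi(S)/n^2$. By that lemma and the stopping rule, $v^2(T)\le w_S^2(R)+\xi$ for all $R,T$ as in (i). For $o\in C\setminus S$, define $w(o)=\sqrt{(v(o)^2-\xi)^+}$.

To prove (i), drop from $T$ the elements with $w(o)=0$. If any element remains, then $w^2(T)\le v^2(T)-\xi\le w^2(R)$. For (ii), note that $\Psi(S)\le f(S)^2$. Thus $v(o)\le w(o)+\varepsilon f(S)/n$, and we sum over $C\setminus S$. □

**Theorem 3.1** *For every fixed $k\ge3$ and $\delta>0$, there is a deterministic polynomial-time $1/(1+k/\sqrt3+\delta)$-approximation algorithm for maximizing a non-negative monotone submodular function subject to $k$ matroid constraints. For non-negative linear functions, its guarantee is $1/(k/\sqrt3+\delta)$.*

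*Proof.* Run the procedure with $\varepsilon=\delta/2$ and with $L$ given by Lemma 3.2 for $\delta/2$. Let $S$ be its output and $C$ an optimal solution.

In each matroid, contract $S\cap C$ and restrict to $S\Delta C$. Take the direct sum of these $k$ minors. Each element gives a block consisting of its $k$ copies, which is old for $S\setminus C$ and new for $C\setminus S$. The moves of this block system are exactly the pairs $R,T$ for which $(S\setminus R)\cup T$ is feasible. Lemmas 3.2 and 3.3 give
$$f(S\cup C)-f(S)\le(k/\sqrt3+\delta/2)\,w_S(S\setminus C)+(\delta/2)f(S). \tag{10}$$
The first claim follows from $f(C)\le f(S\cup C)$ and $w_S(S\setminus C)\le f(S)$.

If $f$ is linear, the left side of (10) is $f(C\setminus S)$, and $w_S(S\setminus C)=f(S\setminus C)$. Adding $f(S\cap C)$ to both sides proves the second claim. □

**Remark 3.1** *Lemma 3.2 does not require the matroid to be a direct sum. The theorem therefore also holds for matroid $k$-parity, in which the elements are disjoint blocks of at most $k$ points of one matroid, and a family is feasible if its union is independent.*

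## 4. Local search for $k$-exchange systems.

A down-closed family of feasible sets is a *$k$-exchange system* [4] if, for all feasible $S$ and $C$, there are sets $\Gamma(o)\subseteq S\setminus C$, for $o\in C\setminus S$, with the following properties:

- each $\Gamma(o)$ has at most $k$ elements;
- each element of $S\setminus C$ lies in at most $k$ of these sets;
- $\big(S\setminus\bigcup_{o\in T}\Gamma(o)\big)\cup T$ is feasible for every $T\subseteq C\setminus S$.

Intersections of $k$ strongly base orderable matroids, and in particular of $k$ partition matroids, are examples [4]. Exchanges in these systems can be combined freely, which allows a shorter proof and a better constant.

**Theorem 4.1** *Fix $k\ge3$ and $\delta>0$, and let $\kappa=\min\{k,4\}$. There is a deterministic polynomial-time $1/(1+k/\sqrt\kappa+\delta)$-approximation algorithm for maximizing a non-negative monotone submodular function over a $k$-exchange system given by a feasibility oracle. For $k\ge4$, the guarantee is $1/(1+k/2+\delta)$.*

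*Proof.* Run the procedure of Figure 1 with $\varepsilon=\delta/2$ and $L=k^{2m+1}$, where $m$ is a large integer. Let $C$ be optimal and let $w$ be given by Lemma 3.3.

For pairs with $s\in\Gamma(o)$, we use the max-product message-passing recursion. Put $y_0(o,s)=0$ and
$$y_{t+1}(o,s)=\Big(w(o)^2-\sum_{s'\in\Gamma(o)\setminus\{s\}}\Big[w(s')^2-\sum_{o'\ne o}y_t(o',s')\Big]\Big)^+.$$
Let $Y_t(s)=\sum_o y_t(o,s)$. Sums of messages run over the pairs for which they are defined. By induction, the messages are non-decreasing in $t$.

We claim that $Y_t(s)\le w(s)^2$ for $t\le m$. Unfold the recursion into a labeled tree. The root has label $s$, and its children are the elements $o$ with $y_t(o,s)>0$. The children of such an $o$ are the elements $s'\in\Gamma(o)\setminus\{s\}$. Their children are the elements $o'\ne o$ with $y_{t-1}(o',s')>0$, and so on. The tree has at most $L$ nodes. The sum of $w^2$ over its nodes labeled in $C$, minus the sum over its nodes labeled in $S$, equals $Y_t(s)-w(s)^2$.

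Each node labeled $o$ has a neighbor labeled $s'$ for every $s'\in\Gamma(o)$, and no node has two neighbors with the same label. So $s'$ occurs at least as often as $o$. Hence, for each $j\ge1$, the labels occurring at least $j$ times form a pair $R,T$ as in Lemma 3.3(i). Summing these inequalities over $j$ proves the claim.

Fix $t<m$ and put $\sigma(s)=w(s)^2-Y_t(s)\ge0$. If $\Gamma(o)$ is empty, then $w(o)=0$. Otherwise let $s^*$ maximize $\sigma$ on $\Gamma(o)$. The recursion and monotonicity give
$$w(o)^2\le\sum_{s\in\Gamma(o)\setminus\{s^*\}}\sigma(s)+\sum_{s\in\Gamma(o)}y_{t+1}(o,s).$$
Write $x=\sqrt{\sigma(s^*)}$ and $r=\sum_{s\in\Gamma(o)\setminus\{s^*\}}\sqrt{\sigma(s)}$. The first sum is at most $xr\le(x+r)^2/4$. Since $\kappa\le4$, expanding a square shows that
$$\sqrt\kappa\,w(o)\le\sum_{s\in\Gamma(o)}\sqrt{\sigma(s)+\kappa\,y_{t+1}(o,s)}.$$
Sum over $o$. Each $s$ occurs at most $k$ times, so concavity and $\kappa\le k$ yield
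$$\sqrt\kappa\,w(C\setminus S)\le k\sum_{s\in S\setminus C}\sqrt{w(s)^2+Y_{t+1}(s)-Y_t(s)}.$$
Average over $t=0,\dots,m-1$, using concavity and the claim. We get
$$w(C\setminus S)\le\frac k{\sqrt\kappa}\sqrt{1+1/m}\;w(S\setminus C).$$
For large $m$, the theorem follows from Lemma 3.3(ii). □

## 5. Tightness of analysis.

As bounds on local optima, Theorem 3.1 is tight for three matroids, and Theorem 4.1 is tight for every $k\geq3$. Here a local optimum is an ordered feasible set whose potential no $L$-move increases.

**Proposition 5.1** *For every $L$ and $\delta>0$, there are weighted coverage functions and local optima $S$ such that:*

*(i) $OPT\ge(1+\sqrt3-\delta)f(S)$, under three partition matroids;*

*(ii) $OPT\ge(1+k/2)f(S)$, under $k$ partition matroids, for any given $k\ge4$.*

*Proof.* In both examples, each element of $S$ covers its own interval of length one. Cut each of these intervals into $m$ equal parts, where $m^2>L$. For each part, add a *small* element that covers only this part and has no conflicts. We also add *large* elements, each covering a separate new interval and conflicting with some element of $S$.

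A move that removes nothing can add only small elements, and leaves $\Psi$ unchanged. In any other move, the small elements contribute at most $L/m^2$ to $\Psi$. In both examples, all small and large elements together will form a feasible set.

For (i), let $S=\{s\}$. Take three large elements of value $\sqrt{(1-L/m^2)/3}$, the $i$-th being parallel to $s$ in the $i$-th matroid only. No move increases $\Psi$, and $OPT$ tends to $1+\sqrt3$ as $m$ grows.

For (ii), take a $k$-regular bipartite graph of girth greater than $L$, for instance the bipartite double cover of a regular graph of large girth [3]. Color its edges properly with $k$ colors. Let $S$ be its vertex set, and let its edges be large elements of value one. An edge of color $i$ is parallel to its left end in matroid $i$, and to its right end in matroid $i+1$ modulo $k$. These disjoint pairs define $k$ partition matroids.

A move inserting $t\ge1$ edges must remove at least $t+1$ vertices, because the edges form a forest. So no move increases $\Psi$. The small and large elements together have value $(1+k/2)|S|$. □

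For $k\ge4$ general matroids, a gap remains between $1+k/2$ and $1+k/\sqrt3$. Using the rate $d^2/4$ in Lemma 3.1 would give the smaller value. However, pieces with blocks of degree three or more could then become cheaper, and Lemma 2.6 allows only a bounded number of such blocks. Our proof does not close this gap.
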